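\documentclass{article}

\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{Optimal integrability of minimizers of higher-order\\
one-dimensional integrals with quadratic growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much regularity follows, in one-dimensional
variational problems of order $m\ge2$, from coercivity of the
derivative of the Lagrangian with respect to $w=x^{(m)}$. Let
$\LL\ge0$ be of class $C^1$, with
$\mu|w|-K\le|\partial\LL/\partial w|\le M|w|+K$ and $0<\mu<M$.
Define $q_k>2$ by
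\[
\prod_{j=0}^{k-1}\frac{jq_k+1}{(j+1)q_k-1}=\sqrt{1-\frac{\mu}{M}}\,.
\]
We prove that every minimizer has $x^{(m)}$ in weak $L^{q_m}$. For
scalar autonomous problems convex in $w$, this improves to weak
$L^{q_{m-1}}$. Both results are optimal: we construct real analytic
autonomous Lagrangians, uniformly convex in $w$, whose minimizers are
singular at an endpoint and lie outside $W^{m,q_m}$ in the vector
case and outside $W^{m,q_{m-1}}$ in the scalar case.
\end{abstract}


\section{Introduction and preliminaries}

For $x:[a,b]\to\R^n$, let $z_x=(x,x',\dots,x^{(m-1)})$ denote its
jet. Given a Lagrangian $\LL(t,z,w)$ on
$[a,b]\times\R^{mn}\times\R^n$, we consider the problem
\begin{equation}
\label{Pm}
\int_a^b\LL\bigl(t,z_x(t),x^{(m)}(t)\bigr)\,dt\longrightarrow\min,
\qquad z_x(a),\ z_x(b)\ \text{prescribed}, \tag{$P_m$}
\end{equation}
in the class $W^{m,1}$. Tonelli's existence hypotheses give the
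following partial regularity, which we shall use for $n=1$.

\begin{theorem}[Clarke and Vinter \cite{CV90}]
\label{thm:CV}
Let $\LL\ge0$ be locally Lipschitz, convex in $w$, and bounded below
by a superlinear function of $|w|$. If $x$ solves \eqref{Pm}, then
$x^{(m)}$ is locally essentially bounded off a closed set of measure
zero.
\end{theorem}

If $m=1$ and $\LL$ is autonomous, the exceptional set is empty
\cite{CV85}. For $m\ge2$, autonomous problems may even have a
Lavrentiev gap \cite{Sarychev,Ferriero}. Sidi Ammi and Torres
\cite[Theorem~4.1]{ST} proposed to recover boundedness of $x^{(m)}$
in the autonomous case from coercivity of
$\LL_w=\partial\LL/\partial w$. They also assume that the partial
derivatives of $\LL$ have integrable majorants near the unknown
minimizer. Later boundedness results \cite{GLV,BBM} keep a hypothesis
of this kind. Bernis, Bettiol and Mariconda \cite{BBM}, who allow
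Borel Lagrangians, impose it on the variables $x,\dots,x^{(m-2)}$.

We ask what survives of the theorem of \cite{ST} when the majorants
are dropped, so that the only quantitative information concerns
$\LL_w$. Suppose that $|\LL_w|$ grows at a linear rate between $\mu$
and $M$. Then $\LL$ has quadratic growth, and the method of Giaquinta
and Giusti \cite{GG}, based on Gehring's lemma \cite{Gehring}, gives
$x^{(m)}\in L^{2+\varepsilon}$ for some $\varepsilon>0$. More is known
for $m=1$. The best exponent in the one-dimensional Gehring lemma is
due to D'Apuzzo and Sbordone \cite{DS} and Korenovskii \cite{Kor}, and
Martio and Sbordone \cite{MS} found the optimal integrability of
first-order quasiminimizers. Sychev \cite{Sychev} showed that standard
growth does not exclude singular minimizers of regular nonautonomous
problems. For $m\ge2$, the mean value in Gehring's inequality is
replaced by a polynomial projection. Self-improvement results with
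such projections are available (see \cite{CP}), but we know of none
that gives the exact exponent.

Here we find the exact exponents for every order $m\ge2$ and every
ratio $M/\mu$. They are the numbers $q_k$ of the abstract, and $q_1$
is the exponent of \cite{DS,Kor,MS}. Among Lagrangians convex in $w$,
autonomy improves the exponent from $q_m$ to $q_{m-1}$ when $n=1$,
and does not improve it when $n\ge2$. In particular, without the
majorants, coercivity of $\LL_w$ does not make $x^{(m)}$ bounded. This
is so even if $\LL$ is scalar, autonomous and analytic, with
$\LL_{ww}$ uniformly as close to a positive constant as we wish.


\section{Outline of the paper and hypotheses}

Section~\ref{sec:Gehring} contains a monotonicity formula and a
Gehring lemma for polynomial approximation. We apply them to general
problems in \S\ref{sec:general} and to scalar autonomous problems in
\S\ref{sec:scalar}. The examples are built in \S\ref{sec:examples}.
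Our standing hypothesis is the following.

\begin{description}
\item[(C)] $\LL$ is nonnegative and of class $C^1$, and there are
constants $0<\mu<M$ and $K\ge0$ such that
\[
\mu|w|-K\le|\LL_w(t,z,w)|\le M|w|+K\qquad\text{for all }(t,z,w).
\]
\end{description}

\begin{remark}
In \cite{ST} the coercivity condition is written with a positive
additive constant. In that form it excludes every Lagrangian coercive
in $w$, since such a function has a critical point. This is why we
write $-K$. The upper bound in (C) is our addition. Without it, no
fixed exponent above $2$ can be guaranteed
(Corollary~\ref{cor:exact}).
\end{remark}

Hypothesis (C) implies
\begin{equation}
\label{growth}
\tfrac{\mu}{2}|w|^2-K|w|\le\LL(t,z,w)\le
\tfrac{M}{2}|w|^2+K|w|+\LL(t,z,0).
\end{equation}
The upper bound follows by integration along a ray. The lower bound is
trivial if $|w|\le K/\mu$. Otherwise, follow a unit-speed curve of
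steepest descent of $\LL(t,z,\cdot)$ from $w$. By Peano's theorem it
exists for times $s<|w|-K/\mu$, and $\LL$ decreases along it at a rate
of at least $\mu(|w|-s)-K$. Now integrate and use $\LL\ge0$. In
particular, minimizers belong to $W^{m,2}$.

Put $Q=M/\mu$ and $\theta=\sqrt{1-1/Q}$. For a finite set $\Lambda$ of
nonnegative integers containing $0$, the function
\[
\Theta_\Lambda(\alpha)=\prod_{\lambda\in\Lambda}
\frac{\lambda+\alpha}{\lambda+1-\alpha}
\]
increases strictly from $0$ to $1$ on $[0,1/2]$. We write $\Theta_k$
when $\Lambda=\{0,\dots,k-1\}$, and define $q_k>2$ by
\[
\Theta_k(1/q_k)=\theta .
\]
Thus $q_1=1+1/\theta>q_2>q_3>\cdots$, and each $q_k$ tends to $2$ as
$Q\to\infty$. A function $w$ belongs to weak $L^q$, denoted
$L^{q,\infty}$, if $\sup_{\sigma>0}\sigma^q|\{|w|>\sigma\}|<\infty$.

For an interval $I$ let $\|f\|_I^2=|I|^{-1}\int_I|f|^2$. Given
$w\in L^2(I;\R^n)$ and an endpoint $s$ of $I$, put
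\[
E(I)=\|w\|_I^2,\qquad
R_\Lambda(I,s)=\min_{c_\lambda\in\R^n}
\Bigl\|w-\sum_{\lambda\in\Lambda}c_\lambda(t-s)^\lambda\Bigr\|_I^2 .
\]
For $\Lambda=\{0,\dots,k-1\}$ the point $s$ plays no role, and we
write $R_k(I)$. The letters $c,C$ denote positive constants that may
change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.


\section{Generalized Gehring lemma}
\label{sec:Gehring}

We construct a function of intervals that is comparable to
$\int_I|w|^2$ and satisfies a sharp differential inequality. For
$\Lambda=\{0,\dots,k-1\}$ it is also superadditive. It plays the role
that a Bellman function plays in sharp inequalities for mean values
(compare \cite{SV}).

Let $\Lambda=\{\lambda_0<\dots<\lambda_{k-1}\}$ with $\lambda_0=0$,
and let $0<\alpha<1/2$. Set
\[
\rho_j=\frac{\lambda_j+\alpha}{\lambda_j+1-\alpha}\in(0,1),\qquad
\vartheta_0=1,\qquad \vartheta_{j+1}=\rho_j\vartheta_j,
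\]
so that $\vartheta_k=\Theta_\Lambda(\alpha)$. For an interval $I$ with
endpoint $s$, let $\mathcal M_j$ consist of the combinations of
$(t-s)^{\lambda_i}$, $i<j$, with coefficients in $\R^n$. In particular
$\mathcal M_0=\{0\}$. Define
\begin{equation}
\label{defG}
\begin{gathered}
F_j=\min_{p\in\mathcal M_j}\int_I|w-p|^2,\qquad
G_j=(1-\rho_j)F_j+(\rho_j^{-1}-1)F_{j+1},\\
G(I)=\sum_{j=0}^{k-1}\frac{G_j}{\vartheta_j\vartheta_{j+1}} .
\end{gathered}
\end{equation}
All coefficients are positive and $0\le F_j\le F_0$, so
$G(I)\asymp|I|E(I)$.

\begin{lemma}
\label{lem:mono}
For each $B\ge0$ there is $C_0=C_0(\Lambda,\alpha,B)>0$ with the
following property. Let $I_h=[s,s+h]$ for all $h$, or $I_h=[s-h,s]$
for all $h$. Let $0<h_1<h_2\le H$, and suppose that
\[
R_\Lambda(I_h,s)\le\Bigl(\Theta_\Lambda(\alpha)^2+B\frac hH\Bigr)E(I_h)
+B\sqrt{1+E(I_h)}\qquad(h_1\le h\le h_2).
\]
Put $Y(I)=C_0+\sqrt{1+G(I)/|I|}$, so that $Y(I)\asymp\sqrt{1+E(I)}$.
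Then $h^\alpha\exp(C_0h/H)\,Y(I_h)$ is nondecreasing on $[h_1,h_2]$.
\end{lemma}

\begin{proof}
We may assume $I_h=[0,h]$. Let $p_j$ attain the minimum $F_j$, and put
$u_j=w(h)-p_j(h)$. The coefficients of $p_j$ solve the normal
equations, so they are absolutely continuous in $h$, and so is $F_j$.
Since $w-p_j$ is orthogonal to $\partial_hp_j\in\mathcal M_j$,
\[
F_j'=|u_j|^2\qquad\text{for a.e. }h.
\]
The polynomial $\ell=p_{j+1}-p_j$ is orthogonal to $\mathcal M_j$,
which contains $t\ell'(t)-\lambda_j\ell(t)$. This gives the classical
normalization of M\"untz--Legendre polynomials:
\[
h|u_j-u_{j+1}|^2=h|\ell(h)|^2=\int_0^h\bigl(t|\ell|^2\bigr)'dt
=(2\lambda_j+1)\int_0^h|\ell|^2dt .
\]
The last integral equals $F_j-F_{j+1}$. By the Cauchy--Schwarz
inequality,
\begin{align*}
\frac{hG_j'}{1-2\alpha}
&=h\Bigl(\frac{|u_j|^2}{\lambda_j+1-\alpha}
+\frac{|u_{j+1}|^2}{\lambda_j+\alpha}\Bigr)
\ge\frac{h|u_j-u_{j+1}|^2}{2\lambda_j+1}\\
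&=F_j-F_{j+1}=G_j+\rho_jF_j-\rho_j^{-1}F_{j+1}.
\end{align*}
After division by $\vartheta_j\vartheta_{j+1}$, the last two terms
become $F_j/\vartheta_j^2-F_{j+1}/\vartheta_{j+1}^2$. Their sum over
$j$ telescopes, and we obtain
\begin{equation}
\label{key}
hG'\ge(1-2\alpha)\bigl(G+F_0-\Theta_\Lambda(\alpha)^{-2}F_k\bigr).
\end{equation}
Let $g=G/h$ and $Z=\sqrt{1+g}$. From \eqref{key}, the hypothesis and
$g\asymp E$, we get
\[
hg'\ge-2\alpha g-C\frac hHg-C\sqrt{1+g},
\qquad
hZ'\ge-\alpha Z-C\frac hHZ-C.
\]
With $C_0=C/\alpha$ this implies $hY'\ge-(\alpha+C_0h/H)Y$, which is
the assertion.
\end{proof}

\begin{theorem}
\label{thm:Gehring}
Let $J$ be a compact interval, $w\in L^2(J;\R^n)$ and $k\ge1$. Suppose
that for every interval $I\subset J$
\begin{equation}
\label{RH}
R_k(I)\le\Bigl(\theta^2+B\frac{|I|}{|J|}\Bigr)E(I)+B\sqrt{1+E(I)} .
\end{equation}
Then, with $C=C(k,\theta,B)$, we have for all $\sigma>0$
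\[
\sigma^{q_k}\,\bigl|\{t\in J:|w(t)|>\sigma\}\bigr|
\le C|J|\bigl(1+E(J)\bigr)^{q_k/2}.
\]
\end{theorem}

\begin{proof}
We let intervals grow and merge, as in the ball construction of
Jerrard \cite{Jerrard} and Sandier \cite{Sandier}. Take
$\Lambda=\{0,\dots,k-1\}$, $\alpha=1/q_k$ and $H=|J|$, and put
$\omega(h)=h^\alpha\exp(C_0h/H)$. Now $G$ does not depend on the
choice of endpoint. Moving one endpoint at a time, we see from
Lemma~\ref{lem:mono} that
\begin{equation}
\label{nested}
\omega(|I|)Y(I)\le\omega(|I'|)Y(I')\qquad(I\subset I'\subset J).
\end{equation}
Each $F_j$ is superadditive on adjacent intervals, and hence so is
$G$. For adjacent $I,I'$ it follows that
\begin{equation}
\label{merge}
Y(I\cup I')\ge\min\{Y(I),Y(I')\}.
\end{equation}

We claim that nonoverlapping closed intervals $I_1,\dots,I_N\subset J$
of total length $l$ satisfy
\begin{equation}
\label{family}
\omega(l)\min_iY(I_i)\le\omega(|J|)Y(J).
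\end{equation}
For $N=1$ this is \eqref{nested}. For $N\ge2$, enlarge the intervals
continuously inside $J$, multiplying all lengths by a common factor
$\gamma\ge1$, until two of them touch. By \eqref{nested}, each
$Y(I_i)$ is multiplied by at least
\[
\frac{\omega(|I_i|)}{\omega(\gamma|I_i|)}\ge
\frac{\omega(l)}{\omega(\gamma l)} .
\]
So the left side of \eqref{family} does not decrease. By
\eqref{merge}, it does not decrease when two touching intervals are
merged either. The claim follows by induction on $N$.

Suppose that $\Omega=\{t\in J:|w|>\sigma\}$ has positive measure. The
Lebesgue and Vitali theorems provide finitely many disjoint intervals
with $E(I_i)>\sigma^2$ and total length $l\ge|\Omega|/2$. Then
\eqref{family} gives
$\sigma|\Omega|^\alpha\le C|J|^\alpha\sqrt{1+E(J)}$.
\end{proof}


\section{Main results}

\subsection{Regularity for general problems}
\label{sec:general}

\begin{theorem}
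\label{thm:general}
Let $m,n\ge1$ and assume \emph{(C)}. Then every minimizer $x$ of
\eqref{Pm} satisfies $x^{(m)}\in L^{q_m,\infty}(a,b)$.
\end{theorem}

\begin{proof}
Put $w=x^{(m)}$ and let $I\subset[a,b]$. Let $P$ be the orthogonal
projection of $L^2(I;\R^n)$ onto the polynomials of degree less than
$m$. By Taylor's formula, replacing $w$ by $Pw$ on $I$ produces a
competitor that agrees with $x$ outside $I$. Its jet is bounded
independently of $I$, because $\|Pw\|_I\le\|w\|_I$. Minimality and
\eqref{growth} give
\[
E(I)\le Q\|Pw\|_I^2+C\sqrt{1+E(I)} .
\]
Since $\|Pw\|_I^2=E(I)-R_m(I)$, inequality \eqref{RH} holds with
$k=m$ and $J=[a,b]$. Apply Theorem~\ref{thm:Gehring}.
\end{proof}


\subsection{Regularity for scalar autonomous problems}
\label{sec:scalar}

In an autonomous problem a piece of the minimizer can be replaced by
an arc of different duration. For $n=1$ this removes one of the $m$
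moment conditions used above. Which condition is removed depends on
$x'$, and the zeros of $x'$ need separate treatment.

\begin{theorem}
\label{thm:scalar}
Let $n=1$ and $m\ge2$. Assume that $\LL$ satisfies \emph{(C)}, does
not depend on $t$, and is convex in $w$. Then every minimizer $x$ of
\eqref{Pm} satisfies $x^{(m)}\in L^{q_{m-1},\infty}(a,b)$.
\end{theorem}

\begin{proof}
Put $w=x^{(m)}$, $q=q_{m-1}$ and
$D(I)=\sigma^q|\{t\in I:|w(t)|>\sigma\}|$. Constants may depend on
$\LL$ and $x$, but not on the subintervals considered or on $\sigma$.

\smallskip
\emph{Step 1: comparison with arcs of different duration.}
By Theorem~\ref{thm:CV}, $w$ is bounded on two disjoint compact
intervals. We can change the duration of $x$ on either of them by a
small amount $\delta$ while keeping both end jets. To do so, rescale
time linearly and add a Hermite polynomial with coefficients
$O(\delta)$. Since $\LL$ is locally Lipschitz, the cost changes by
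$O(\delta)$.

Fix a sufficiently small $\delta_0>0$. An interval $I$ with
$|I|\le\delta_0$ misses one of these two intervals. Let $y$ be an arc
of duration $T\le\delta_0$ with the same end jets as $x|_I$, and put
$v=y^{(m)}$. Replace $x|_I$ by $y$, restore the total duration as just
described, and translate the remaining pieces in time. By autonomy,
minimality and \eqref{growth},
\begin{equation}
\label{free}
\int_Iw^2\le Q\int v^2+C\int_I(1+|w|)+C\int(1+|v|),
\end{equation}
where the integrals involving $v$ are over the domain of $y$. In
deriving this we may assume $\int v^2\le\int_a^bw^2$, since otherwise
\eqref{free} is trivial. Then $z_y$ stays in a fixed bounded set.

We call $I=[t_1,t_1+h]$ \emph{short} if $h\le h_0$, where
$h_0\le\delta_0/2$ is fixed in Step~2. To \emph{normalize} $I$ means
to replace $x$ by $h^{-m}x(t_1+ht)$, $0\le t\le1$. This preserves
$E=E(I)$ and the form of \eqref{free}, and the admissible durations
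become $T\le\delta_0/h$. We write $p=p_I$ for the Taylor polynomial of
degree $m-1$ of $x$ at the left endpoint of $I$, and $\|\cdot\|$ for
the norm of $L^2(0,1)$.

\smallskip
\emph{Step 2: large energy forces large velocity.}
We claim that there is $E_0\ge1$ such that, for every normalized short
interval,
\begin{equation}
\label{fast}
E\ge E_0\quad\Longrightarrow\quad\|p'\|\ge cE .
\end{equation}
For admissible $T\ge1$, \eqref{free} gives $E\le C_1(T+\int v^2)$.
Assume $E\ge2C_1$ and take $T=E/(2C_1)$. Since $hE=\int_Iw^2$, this
duration is admissible if $h_0$ is small enough.

Put $W=\|p'\|+\sqrt E$. The derivatives $x',\dots,x^{(m-1)}$ on
$[0,1]$, and the increment $x(1)-x(0)$, are $O(W)$. The Hermite
interpolant $y$ of degree $2m-1$ and duration $T$ therefore satisfies
\[
|v|\le CT^{-m}\sum_{j=0}^{m-1}T^jW\le CW/T .
\]
Hence $E/2\le CW^2/T$, that is, $E\le CW$. For large $E$ this implies
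\eqref{fast}.

\smallskip
\emph{Step 3: removing one moment.}
For $0\le d\le m-2$ put
\[
\Lambda_d=\{0,\dots,m-1\}\setminus\{m-1-d\}.
\]
Let $s$ be an endpoint of a short interval $I$, and let $f$ be a
nonzero multiple of $(t-s)^d$. We claim that
$\|p_I'-f\|_I\le\zeta\|f\|_I$ implies
\begin{equation}
\label{muntz}
R_{\Lambda_d}(I,s)\le(\theta^2+C_2\zeta)E(I)+C_2\sqrt{1+E(I)} .
\end{equation}
Normalize $I$. Since $R_{\Lambda_d}\le E$, we may assume $E\ge E_0$,
and we may enlarge $E_0$. Let $\mathcal P$ be the space of polynomials
of degree less than $m$, and $P$ the orthogonal projection of
$L^2(0,1)$ onto it. The formula
\[
(A_\delta u)(t)=\int_{-\delta}^1\frac{(t-\tau)^{m-1}}{(m-1)!}\,
u(\tau)\,d\tau\qquad(|\delta|\le1/2)
\]
defines automorphisms of $\mathcal P$ that depend smoothly on
$\delta$. Put
\[
\phi=A_0^{-1}p',\qquad
\delta=\frac{\langle w,\phi\rangle}{\|\phi\|^2},\qquad
v=A_\delta^{-1}\bigl(A_0Pw+p-p(\cdot+\delta)\bigr).
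\]
We have $|\delta|\le C\sqrt E/\|p'\|$. Thus \eqref{fast} gives
$|\delta|\le CE^{-1/2}\le1/2$ and $\delta^2\|p'\|\le C$. Consider
\[
y(t)=p(t+\delta)+\int_{-\delta}^t\frac{(t-\tau)^{m-1}}{(m-1)!}\,
v(\tau)\,d\tau,\qquad-\delta\le t\le1.
\]
Its initial jet is $z_x(0)$. Its Taylor polynomial at $1$ is
$p(\cdot+\delta)+A_\delta v=p+A_0Pw$, which is that of $x$. So $y$ is
admissible in \eqref{free}. In $\mathcal P$ we have
$p(\cdot+\delta)-p=\delta p'+O(1)$ and $\|Pw-\delta\phi\|\le\sqrt E$.
It follows that
\[
v=A_\delta^{-1}A_0(Pw-\delta\phi)+O(1)=Pw-\delta\phi+O(1),
\]
and $\int_{-\delta}^1v^2\le\|Pw-\delta\phi\|^2+C\sqrt E$. With
$\hat\phi=\phi/\|\phi\|$, inequality \eqref{free} becomes
\begin{equation}
\label{hyper}
E\le Q\bigl(\|Pw\|^2-\langle w,\hat\phi\rangle^2\bigr)+C\sqrt E .
\end{equation}

Let $\psi=A_0^{-1}f$ and $\hat\psi=\psi/\|\psi\|$. Then
$\|\hat\phi-\hat\psi\|\le C\zeta$. Differentiating $A_0\psi=f$ at
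$t=s$ shows that $\psi$ is orthogonal to $(t-s)^\lambda$ for all
$\lambda\in\Lambda_d$. Hence
\[
R_{\Lambda_d}(I,s)=E-\|Pw\|^2+\langle w,\hat\psi\rangle^2,
\]
and \eqref{muntz} follows from \eqref{hyper}.

\smallskip
\emph{Step 4: good intervals.}
Call a short interval $J$ \emph{good} if, everywhere on $J$,
\[
x'\ne0,\qquad |J|^{j-1}|x^{(j)}|\le|x'|\quad(2\le j\le m-1).
\]
This property is unaffected by normalization. If $I\subset J$ has left
endpoint $s$, then $|p_I'-x'(s)|\le2(|I|/|J|)|x'(s)|$ on $I$. So
\eqref{muntz} with $d=0$ gives \eqref{RH} with $k=m-1$. By
Theorem~\ref{thm:Gehring},
\begin{equation}
\label{good}
D(J)\le C|J|\bigl(1+E(J)\bigr)^{q/2}\qquad\text{for every good }J.
\end{equation}

\smallskip
\emph{Step 5: a decomposition.}
We show that there is $E_1\ge E_0$ with the following property. For
each short $I$ with $E(I)\ge E_1$ there are a number $N\ge1$ and
finitely many intervals $I_i\subset I$, possibly none, such that
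\begin{equation}
\label{decomp}
\begin{gathered}
D(I)\le C|I|E(I)^{q/2}+\sum_iD(I_i),\\
E(I_i)\le NE(I),\qquad N^{q/2}\sum_i|I_i|\le\tfrac12|I| .
\end{gathered}
\end{equation}

For $d\ge1$, the set $\Lambda_d$ arises from $\Lambda_0$ by increasing
one element. The factors of $\Theta_\Lambda(1/q)$ increase strictly
with $\lambda$, so $\Theta_{\Lambda_d}(1/q)>\theta$. We can therefore
fix $\beta\in(0,1/q)$ and $\zeta>0$ with
\begin{equation}
\label{slack}
\theta^2+C_2\zeta\le\Theta_{\Lambda_d}(\beta)^2\qquad(1\le d\le m-2).
\end{equation}

Normalize $I$ and put $u=x'/\|p'\|$. By \eqref{fast}, $u$ is within
$CE(I)^{-1/2}$, in the norm of $C^{m-2}[0,1]$, of the compact set
$\Sigma$ of polynomials $\pi$ with $\deg\pi\le m-2$ and $\|\pi\|=1$.
It suffices to find, for each $\pi\in\Sigma$, some $\varepsilon>0$
such that \eqref{decomp} holds with $C=C(\pi)$ whenever
$\|u-\pi\|_{C^{m-2}}<\varepsilon$ and $E(I)\ge E_0$. A finite cover of
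$\Sigma$ by the balls of radii $\varepsilon/2$ then yields $E_1$ and a
uniform $C$.

Fix $\pi$. For each zero $s\in[0,1]$ of $\pi$, let $d$ be its
multiplicity and $f$ the first nonzero term of the expansion of $\pi$
at $s$. Consider the families of intervals $J_r=[s,s+r]$, if $s<1$,
and $J_r=[s-r,s]$, if $s>0$. There are at most $2m$ families. Choose
$\eta_0\in(0,1)$ so that, for $r\le\eta_0$, all these intervals lie in
$[0,1]$ and satisfy $\|\pi-f\|_{J_r}\le\frac12\zeta\|f\|_{J_r}$.

Let $0<\eta<\eta_0$. On $[0,1]$ we have
$p_{J_r}'/\|p'\|=\pi+O(\varepsilon)$, uniformly in $r$. If
$\varepsilon$ is small in terms of $\pi$ and $\eta$, then
\eqref{muntz} holds on $J_r$ for $\eta\le r\le\eta_0$. By
\eqref{slack}, Lemma~\ref{lem:mono} applies with exponent $\beta$ and
gives
\[
E(J_\eta)\le C(\eta_0/\eta)^{2\beta}\bigl(1+E(J_{\eta_0})\bigr)
\le NE(I),\qquad N=C_3\eta_0^{-1}\eta^{-2\beta},
\]
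where $C_3\ge1$ is independent of $\eta$ and $\varepsilon$. As
$q\beta<1$, we can fix $\eta$ so that $2m\eta N^{q/2}\le1/2$. Let the
$I_i$ be the intervals $J_\eta$.

Off these intervals $|\pi|$ has a positive lower bound. For small
$\varepsilon$ the same is true of $|u|$, and the derivatives of $u$ up
to order $m-2$ are bounded. The rest of $[0,1]$ thus splits into
finitely many good intervals, by a partition that depends only on
$\pi$. Each of them satisfies $E(J)\le C(\pi)E(I)$. Summing
\eqref{good} over them proves \eqref{decomp}.

\smallskip
\emph{Step 6: conclusion.}
Let $\sigma^2\ge E_1$ and put
\[
\Psi(I)=|I|\max\bigl\{E(I)/E_1,\ (E(I)/E_1)^{q/2}\bigr\}.
\]
Let $S\ge0$ be the least number such that $D(I)\le S\Psi(I)$ for all
short $I$ with $E(I)\ge E_1$. Clearly $S\le\sigma^q<\infty$.

The same inequality holds for short $I$ with $E(I)<E_1$. Indeed, the
rising sun lemma \cite{Klemes} gives at most countably many disjoint
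intervals $J_i\subset I$ with $E(J_i)=E_1$, outside which
$w^2\le E_1$ a.e. Therefore $D(I)\le S\sum_i|J_i|\le S\Psi(I)$.

The intervals in \eqref{decomp} satisfy
$\sum_i\Psi(I_i)\le\Psi(I)/2$. Hence $S\le C+S/2$, so $S$ is bounded
independently of $\sigma$. Covering $[a,b]$ by finitely many short
intervals completes the proof.
\end{proof}


\subsection{Optimality of the exponents}
\label{sec:examples}

\begin{theorem}
\label{thm:example}
Let $m\ge2$, $n\ge1$ and $0<\mu<M$. Put $k=m$ if $n\ge2$, and $k=m-1$
if $n=1$. There exist a real analytic autonomous Lagrangian $\LL>0$
with
\[
\LL_w(z,0)=0,\qquad
\mu\,\mathrm{Id}\le\LL_{ww}(z,w)\le M\,\mathrm{Id},
\]
an interval $[0,T]$, and boundary data for which \eqref{Pm} has a
minimizer and every minimizer satisfies
\begin{equation}
\label{blow}
\limsup_{t\downarrow0}
\frac{|x^{(m-1)}(t)-x^{(m-1)}(0)|}{t^{1-1/q_k}}>0 .
\end{equation}
In particular, \emph{(C)} holds with $K=0$, and no minimizer belongs
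to $W^{m,q_k}$.
\end{theorem}

Together with Theorems~\ref{thm:general} and~\ref{thm:scalar}, this
gives the exact range of exponents.

\begin{corollary}
\label{cor:exact}
Fix $m,n,\mu,M,k$ as in Theorem~\ref{thm:example}, and let
$1\le p\le\infty$. The minimizers of all autonomous problems that are
convex in $w$ and satisfy \emph{(C)} belong to $W^{m,p}$ if and only
if $p<q_k$. If $M$ is left unrestricted, this fails for every $p>2$.
\end{corollary}

\begin{example}
Let $m=2$ and $M/\mu=25/21$. Then $\theta=2/5$, $q_1=7/2$ and $q_2=3$.
For the problems of Corollary~\ref{cor:exact}, the best possible
conclusion on the scale of weak Lebesgue spaces is
$x''\in L^{7/2,\infty}$ if $n=1$, and $x''\in L^{3,\infty}$ if
$n\ge2$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
As in the examples of Ball and Mizel \cite{BM} and Davie \cite{Davie},
we penalize departure from a singular curve. Here the penalty is
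limited to the factor $Q$, and this determines the curve. Multiplying
$\LL$ by a constant, we may assume $\mu=2$ and $M=2Q$.

\smallskip
\emph{Step 1: the profile.}
Put $\alpha=1/q_k$ and
\[
w_*(t)=t^{-\alpha}+t^{-\alpha/2},\qquad A(r)=\int_0^rw_*^2 .
\]
Let $P_r$ be the orthogonal projection of $L^2(0,r)$ onto the
polynomials of degree less than $k$. For $\beta,\gamma\in(0,1/2)$,
\begin{equation}
\label{gram}
\int_0^r(P_rt^{-\beta})(P_rt^{-\gamma})\,dt
=\frac{1-\Theta_k(\beta)\Theta_k(\gamma)}{1-\beta-\gamma}\,
r^{1-\beta-\gamma}.
\end{equation}
Indeed, $\int_0^1(t^{-\beta}-P_1t^{-\beta})\,t^s\,dt$ is a rational
function of $s$ that vanishes at $0,\dots,k-1$ and at infinity. Its
poles are simple and lie among $\beta-1,-1,\dots,-k$, and its residue
at $\beta-1$ is $1$. So it equals
\[
\frac{(-1)^k\Theta_k(\beta)}{s+1-\beta}
\prod_{j=0}^{k-1}\frac{s-j}{s+j+1}.
\]
Setting $s=-\gamma$ and rescaling gives \eqref{gram}. Since
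$Q(1-\Theta_k(\alpha)^2)=1$ and $\Theta_k(\alpha/2)<\Theta_k(\alpha)$,
we deduce
\begin{equation}
\label{gain}
Q\int_0^r|P_rw_*|^2\ge A(r)+c\,r^{1-3\alpha/2}.
\end{equation}

\smallskip
\emph{Step 2: the Lagrangian.}
Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis of $\R^n$,
and put
\[
X(t)=\int_0^t\frac{(t-s)^{m-1}}{(m-1)!}\,w_*(s)\,ds,\qquad
x_*(t)=X(t)\mathbf e_1+t\,\mathbf e_n .
\]
For $n=1$ this means $x_*=X+t$. Write $z_*=z_{x_*}$, $z_0=z_*(0)$ and
$\Gamma=z_*([0,1/2])$. Let
\[
U=\bigcup_{0<r\le1/2}\{z:|z-z_*(r)|<r^{2m}\}.
\]
For $0<r\le1/2$, call $z$ \emph{$r$-close} if $|z-z_*(r)|\le r^{2m}$.
The coordinate $x_n$ of such a jet satisfies
\begin{equation}
\label{clock1}
r/2\le x_n\le Cr,\qquad|x_n-r|\le Cr^{m-\alpha}.
\end{equation}
Hence $\Gamma\setminus U=\{z_0\}$. Every point of
$\overline U\setminus\{z_0\}$ is $r$-close for some $r$.

The sets $\Gamma\times\R$ and
$\{(z,s):z\notin U,\ |s|\,|z-z_0|^{\alpha/4}\ge1\}$ are closed and
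disjoint. Choose a continuous $\kappa_0:\R^{mn}\times\R\to[1,Q]$ equal
to $1$ on the first and to $Q$ on the second. Put
$\varepsilon(s)=(Q-1)/(2+2s^2)$, and truncate $\kappa_0$ to the range
$[1+\varepsilon,Q-\varepsilon]$. By Whitney's theorem \cite{Whitney},
a continuous function on Euclidean space can be approximated by a real
analytic one within any positive continuous error. We thus obtain an
analytic $\kappa$ with $1<\kappa<Q$ and
$|\kappa-\kappa_0|<2\varepsilon$. Define
\[
\LL(z,w)=1+2\int_0^{w_1}(w_1-s)\,\kappa(z,s)\,ds+\sum_{i=2}^nw_i^2 .
\]
This function is analytic and satisfies the stated conditions on
$\LL_w$ and $\LL_{ww}$. Also $1+|w|^2\le\LL\le1+Q|w|^2$. Since
$\varepsilon$ is integrable,
\begin{align}
\LL(z,w)&\le1+|w|^2+C|w| &&(z\in\Gamma),\label{on}\\
\LL(z,w)&\ge Qw_1^2-C\bigl(1+|z-z_0|^{-\alpha/4}\bigr)|w_1|
&&(z\notin U,\ z\ne z_0).\label{off}
\end{align}

\smallskip
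\emph{Step 3: the boundary value problem.}
Let $V(z)$ be the infimum of the cost over arcs of arbitrary duration
whose jets lead from $z_0$ to $z$. If $z$ is $r$-close, then
\begin{equation}
\label{upper}
V(z)\le A(r)+Cr^{1-\alpha}\le Cr^{1-2\alpha}.
\end{equation}
To see this, follow $x_*$ on $[0,r-r^2]$ and use \eqref{on}. On
$[r-r^2,r]$, add to $x_*$ the Hermite polynomial with end jets $0$ and
$z-z_*(r)$. Its $m$th derivative is bounded independently of $r$, so
this piece costs at most $Cr^{2-2\alpha}\le Cr$.

Let $y$ be an arc that starts from $z_0$ at time $0$ and has cost
$\mathcal C\le1/4$. Its duration is at most $1/4$, and Taylor's
formula gives
\begin{equation}
\label{clock2}
|y_n(t)-t|\le t^{m-1/2}\,\mathcal C^{1/2}\le t/2 .
\end{equation}
Let $r_0>0$ be small. The constants below do not depend on it. We have
$V(z_*(r_0))<1/4$, so by \eqref{clock1} and \eqref{clock2} the
durations in a minimizing sequence are comparable to $r_0$. Extend
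these arcs to $[0,1]$ by polynomials of degree less than $m$. A
subsequence converges weakly in $W^{m,2}$, with uniformly convergent
jets and with durations tending to some $T\asymp r_0$. The cost is
lower semicontinuous on every $[0,T']$ with $T'<T$, because $\LL$ is
nonnegative and convex in $w$. So the limit attains $V(z_*(r_0))$ on
$[0,T]$.

Consider \eqref{Pm} on this interval $[0,T]$, with end jets $z_0$ and
$z_*(r_0)$. Let $x$ be any minimizer and put $w=x^{(m)}$. Its cost is
$V(z_*(r_0))$. By autonomy, its cost on each initial interval
$[0,\tau]$ is $V(z_x(\tau))$.

\smallskip
\emph{Step 4: the minimizer visits $U$ at arbitrarily small times.}
Let $\tau=\inf\{t:z_x(t)\in U\}\le T$, and suppose $\tau>0$. By
\eqref{clock2}, $|z_x(t)-z_0|\ge t/2$. Thus $z_x(\tau)$ is $r$-close
for some $r$, and \eqref{clock1}, \eqref{clock2} give
$r\asymp\tau\le Cr_0$. Applying \eqref{clock2} on $[0,\tau]$ with the
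cost bound \eqref{upper}, we get
\[
|\tau-r|\le Cr^{m-\alpha}\le Cr^{2-\alpha}.
\]
It follows that $|A(\tau)-A(r)|\le Cr^{2-3\alpha}\le Cr^{1-\alpha}$,
and so
\begin{equation}
\label{upper2}
V(z_x(\tau))\le A(\tau)+C\tau^{1-\alpha},\qquad
\int_0^\tau|w|^2\le C\tau^{1-2\alpha}.
\end{equation}

For $0\le i<k$, compare the derivatives of order $m-1-i$ of the first
components of $x$ at $\tau$ and of $x_*$ at $r$. When $n=1$ this order
is at least $1$, so the term $t$ contributes equally to both. In all
cases we obtain
\begin{align*}
\int_0^\tau\frac{(\tau-s)^i}{i!}(w_1-w_*)\,ds
&=X^{(m-1-i)}(r)-X^{(m-1-i)}(\tau)+O(r^{2m})\\
&=O(r^{i+2-2\alpha})=O(\tau^{i+1}).
\end{align*}
Hence $|P_\tau(w_1-w_*)|\le C$ on $[0,\tau]$. By \eqref{gain},
\[
Q\int_0^\tau w_1^2\ge Q\int_0^\tau|P_\tau w_1|^2
\ge A(\tau)+c\,\tau^{1-3\alpha/2}-C\tau^{1-\alpha}.
\]
On $(0,\tau)$ the jet of $x$ lies outside $U$, so \eqref{off} applies.
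By the Cauchy--Schwarz inequality and \eqref{upper2}, the negative
term in \eqref{off} contributes at most
$C\int_0^\tau t^{-\alpha/4}|w_1|\le C\tau^{1-5\alpha/4}$. Therefore
\[
V(z_x(\tau))\ge A(\tau)+c\,\tau^{1-3\alpha/2}-C\tau^{1-5\alpha/4}.
\]
This contradicts \eqref{upper2} once $r_0$ is small enough. We fix
such an $r_0$.

\smallskip
\emph{Step 5: the rate of blow-up.}
By Step~4 there are times $t_\nu\downarrow0$ at which $z_x(t_\nu)$ is
$r_\nu$-close, with $r_\nu\asymp t_\nu$. For large $\nu$,
\[
\int_0^{t_\nu}w_1=\int_0^{r_\nu}w_*+O(r_\nu^{2m})
\ge c\,t_\nu^{1-\alpha},
\]
which proves \eqref{blow}. If $w$ belonged to $L^{1/\alpha}$,
H\"older's inequality would make the left side $o(t_\nu^{1-\alpha})$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:general} is also optimal for $n=1$ if $\LL$ may
depend on $t$. In the construction take $k=m$ and $x_*=X$, and use
$(t,z)$ in place of $z$. Let $\Gamma$ be the graph of $z_*$ over
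$[0,1/2]$, let $U=\{(t,z):0<t<1,\ |z-z_*(t)|<t^{2m}\}$, and replace
$|z-z_0|$ by $|t|$. Minimize on the fixed interval $[0,r_0]$. The
competitor in \eqref{upper} has duration exactly $r$, so Steps~4
and~5 apply with $r=\tau$ and $r_\nu=t_\nu$.
\end{remark}


\section{Conclusions}

Without integrable majorants along the minimizer, coercivity of
$\partial\LL/\partial x^{(m)}$ does not force autonomous problems of
order $m\ge2$ to have solutions in $W^{m,\infty}$. Under the two-sided
condition (C) it gives $x^{(m)}\in L^{q_m,\infty}$. For scalar
autonomous problems convex in the highest derivative, it gives
$x^{(m)}\in L^{q_{m-1},\infty}$. Analytic, uniformly convex examples
show that neither weak space can be replaced by the corresponding
Lebesgue space. These statements concern the whole interval, and our
examples are singular at an endpoint. We have not determined the best
exponents for interior regularity.


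\end{document}
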